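# Minimax Exponents for the Difference Between Conditional Mean and Conditional Median in Regression with Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When regression errors are independent of the covariate, the difference between conditional mean and conditional median is a single number. We find how accurately it can be estimated, up to logarithmic factors. Suppose that the design density is bounded away from zero on $[0,1]^d$ and that the regression function is Hölder of order $s\le1$. Suppose also that the errors have a moment of order $p\in(1,2]$ and a bounded density, which is Hölder of order $t\in[0,1]$ and bounded away from zero near the median. Over classes with a sufficiently large bound on these quantities, the minimax rate is $n^{-\gamma}$, where
$$\gamma=\min\Big\{1-\frac1p,\ \frac{s(1+t)}{d+s\min(2,1+2t)}\Big\}.$$
The error distribution function has the same rate. Thus, for a scalar covariate, a Lipschitz regression function and finite variance, a nearly root-$n$ rate needs no smoothness of the error density. If the design may have gaps, the best rate in that case drops to $n^{-1/3}$.

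*Key words and phrases:* Conditional median, error distribution, heavy tail, minimax lower bound

## 1 Introduction

The gap between mean and median measures skewness and remains meaningful when the variance is infinite. Peng and Yao (2017) estimated its conditional version from the observations whose covariates lie in a small window. They combined a local median with the extreme value estimator of a mean due to Peng (2001). For a twice differentiable conditional mean and Pareto-type tails, they obtained a normal limit whether or not the variance is finite.

Their leading example is the regression model
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the pairs $(X_i,\epsilon_i)$ are independent and identically distributed, and $\epsilon_i$ is independent of $X_i$ with mean zero and distribution function $F$. In this model their tail condition takes the form
$$|1-F(y)-c_1y^{-\alpha}|+|F(-y)-c_2y^{-\alpha}|\le c_3y^{-\alpha-\beta},\qquad y\ge1,\tag{2}$$
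with positive constants and $\alpha>1$. The target is $\theta=-F^-(1/2)$, where $F^-$ is the generalized inverse.

Since $\theta$ does not depend on the covariate, pooling the windows should improve their rate, which is always slower than $n^{-2/5}$. But pooling does not remove the bias that each window incurs from not knowing $m$. This paper determines the limit of the improvement.

The usual way to estimate $F$ is through the empirical distribution of residuals; see Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). Müller, Schick and Wefelmeyer (2009) proved a root-$n$ expansion for $d$ covariates when $m$ has smoothness $s>3d/2$, the error density is Hölder of order greater than $d/(2s-d)$, and a moment of order greater than two exists.

Lower bounds that describe the cost of a rough $m$ are known for the error variance; see Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020), and Aronow and Lopatto (2026). For $d=1$ the variance is root-$n$ estimable once $s\ge1/4$. We know of no corresponding lower bound for $\theta$ or $F$ in model (1).

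We prove upper and lower bounds that match up to logarithms, for a regression function of Hölder order $s\le1$ and an error density of Hölder order $t\le1$. For $t\ge1/2$, residuals attain the minimax exponent. For $t<1/2$, a different estimator improves the residual bound by a power of $n$. A feature of the density that is sharp enough to bias the median is also sharp enough to be followed from one window to the next. This argument needs a design without gaps, and we show that the improvement disappears when gaps are allowed.

Section 2 gives the estimators and the theorems, Section 3 works out some cases, and Section 4 contains the proofs.

## 2 Main Results

Let $X_i\in[0,1]^d$. Write $|x|$ for the maximum norm, $\|\cdot\|$ for the supremum norm and $q=F^-(1/2)$. Fix $0<s\le1$, $0\le t\le1$, $1<p\le2$ and $L\ge1$. We use the following conditions:

- A1) $X_i$ has a density that is at least $1/L$ on $[0,1]^d$;
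- A2) $\|m\|\le L$ and $|m(x)-m(x')|\le L|x-x'|^s$;
- A3) $F$ has a density $g\le L$ with $|g(y)-g(y')|\le L|y-y'|^t$;
- A4) $E\epsilon_i=0$, $E|\epsilon_i|^p\le L$, and $g\ge1/L$ on $[q-1/L,\,q+1/L]$.

For $t=0$, condition A3) only says that $g$ is bounded. Put
$$\kappa_1=\frac{s(1+t)}{d+s(1+2t)},\qquad \kappa_2=\frac{s(1+t)}{d+2s},\qquad \kappa=\max(\kappa_1,\kappa_2).$$
Then $\kappa_1\le1/2$, and $\kappa_1>\kappa_2$ exactly when $t<1/2$.

We first estimate $H(y)=F(y-Em(X_1))$. Given an estimator $\hat H$ of $H$ and an estimator $\hat M$ of $EY_1$, we set
$$\hat\theta=\hat M-\hat H^-(1/2),\qquad \hat F(y)=\hat H(y+\hat M).\tag{3}$$

The first estimator of $H$ fits the model on all rectangles at once, in the spirit of the multiresolution criterion of Davies and Kovac (2001). Let $\mathcal B_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $h_j=2^{-j}$, and put $\delta_j=24Lh_j^s$. Let $J$ be the largest integer with $nh_J^{d+s(1+2t)}\ge\log n$. Write $N_b$ for the number of design points in a cube $b$. For an interval $I$ of length $|I|\le\infty$, put $|I|_*=\max\{\delta_J,\min(|I|,1)\}$.

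We say that a pair $(\tilde m,\tilde F)$ satisfying A2) and A3) *fits* if
$$\Big|\sum_{X_i\in b}\Big\{\mathbf 1(Y_i\in I)-\int_{I-\tilde m(X_i)}d\tilde F\Big\}\Big|\le C_0\{N_b|I|_*\log n\}^{1/2}\tag{4}$$
for every interval $I$ and every $b\in\mathcal B_0\cup\dots\cup\mathcal B_J$. Fix a countable set of such pairs that is dense in the supremum norm. Choose its first member that fits, or its first member if none fits, and define
$$\hat H_1(y)=\tilde F\Big(y-\frac1n\sum_{i=1}^n\tilde m(X_i)\Big).$$

The second estimator uses residuals. Partition $[0,1]^d$ into cubes of side $1/\lceil n^{1/(d+2s)}\rceil$. On each cube, let $\hat m$ be the median of the responses from the first half of the sample, truncated to $[-3L,3L]$; on an empty cube let $\hat m=0$. Let $\hat a$ be the average of $\hat m(X_i)$ over the second half. Then $\hat H_2$ is the empirical distribution function of $Y_i-\hat m(X_i)+\hat a$ over the second half.

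Put $\hat H=\hat H_1$ if $t<1/2$ and $\hat H=\hat H_2$ otherwise. The $O_p$ terms below are uniform over the stated classes.

**Theorem 1.** *Let $C_0$ be a sufficiently large constant, depending on $d$, $s$ and $L$.*

*(i) Under A1)–A3), $\ \|\hat H_1-H\|=O_p\{n^{-\kappa_1}(\log n)^{3/2}\}$.*

*(ii) Under A2)–A4), for any design distribution, $\ \|\hat H_2-H\|=O_p(n^{-1/2}+n^{-\kappa_2})$.*

*(iii) Under A1)–A4), with $\hat M=n^{-1}\sum_iY_i$,*
$$|\hat\theta-\theta|+\|\hat F-F\|=O_p\{n^{-(1-1/p)}+n^{-\kappa}(\log n)^{3/2}\}.$$

*(iv) Under A1)–A4), suppose that $(\hat M-EY_1)/\tau_n\xrightarrow{d}N(0,v)$ and $n^{-1/2}+n^{-\kappa}(\log n)^{3/2}=o(\tau_n)$. Then $(\hat\theta-\theta)/\tau_n\xrightarrow{d}N(0,v)$.*

Next we show that the exponent in (iii) cannot be improved.

**Theorem 2.** *Let $X_i$ be uniform on $[0,1]^d$ and let $\alpha>p$. There is $L_0=L_0(\alpha,p)$ such that, for $L\ge L_0$ and any estimators $T_n$,*
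$$\liminf_{n\to\infty}\ \sup P\{|T_n-\theta|\ge n^{-\kappa}(\log n)^{-10}\}\ge\tfrac12,\tag{5}$$
$$\liminf_{n\to\infty}\ \sup P\{|T_n-\theta|\ge \tfrac15n^{-(1-1/p)}\}\ge\tfrac14,\tag{6}$$
*where the suprema are over all $(m,F)$ satisfying A2)–A4). In (5) the supremum may be restricted to errors satisfying (2) with this $\alpha$, with $\beta=1$, and with suitable fixed $c_1,c_2,c_3$.*

Bound (6) is the familiar one for a mean; see Devroye, Lerasle, Lugosi and Oliveira (2016). The new bound is (5). Its proof adapts the information-percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), in which many weak observations are dominated by a few strong ones.

The last theorem shows that A1) is responsible for the gain of $\kappa_1$ over $\kappa_2$.

**Theorem 3.** *For sufficiently large $L$ and any estimators $T_n$,*
$$\liminf_{n\to\infty}\ \sup P\{|T_n-\theta|\ge n^{-\kappa_2}(\log n)^{-10}\}\ge\tfrac12,$$
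*where the supremum is over all $(m,F)$ satisfying A2)–A4) and all design densities bounded above by $2^d$.*

**Remark 1.** The minimax exponent is therefore $\min(1-1/p,\kappa)$ under A1), and $\min(1-1/p,\kappa_2)$ when gaps are allowed. The lower bounds also hold for estimating $F$ in supremum norm, since an estimator of $F$ with small error $\eta$ gives an estimator of $\theta$ with error at most $L\eta$.

**Remark 2.** The logarithmic factors in the upper and lower bounds differ. The estimator $\hat H_1$ uses $s$, $t$ and $L$, and we give no efficient algorithm for it. For $d=1$, larger $s$ cannot improve the exponent, because $\kappa\ge1/2$ at $s=1$ and (6) is proved with constant $m$. We do not treat $t>1$, or $s>1$ when $d\ge2$.

## 3 Examples

Consider first model (1) with $d=1$ and a twice continuously differentiable $m$, as in Peng and Yao (2017). Assume A1), A4) and a bounded error density, so that we may take $s=1$, $t=0$ and $\kappa=1/2$. When the variance is finite, Theorem 1 gives the rate $n^{-1/2}(\log n)^{3/2}$, against a rate slower than $n^{-2/5}$ for their estimator.

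Now suppose that (2) holds with $1<\alpha<2$ and $0<\beta\le1$. Since $m$ is bounded, the marginal law of $Y_1$ also satisfies (2). Let $\hat M$ be Peng's estimator of $EY_1$, with $k$ order statistics in each tail. If $k\to\infty$ and $k=o(n^{2\beta/(\alpha+2\beta)})$, then $\hat M$ has a centered normal limit at scale
$$\tau_n=n^{-1/2}(n/k)^{1/\alpha-1/2}.$$
This is the covariate-free case of Theorem 1 of Peng and Yao (2017), going back to Peng (2001). Our Theorem 1(iv) then gives the same limit for $\hat\theta$.

With $r=(\alpha+\beta-1)/(\alpha+2\beta)$, the scale $\tau_n$ can be $n^{-r}$ times a factor that grows arbitrarily slowly. Their conditions on the bandwidth only allow scales larger than $n^{-2r/(2+r)}$. For $\alpha=3/2$ and $\beta=1$ the exponent rises from $6/17$ to $3/7$. This gain relies on model (1), whereas their results cover more general conditional distributions.

Table 1 shows the effect of a rougher regression function.

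| | $t=0$ | $t=1/4$ | $t=1/2$ | $t=1$ |
|---|---|---|---|---|
| $s=1$ | 1/2 (1/3) | 1/2 (5/12) | 1/2 (1/2) | 1/2 (1/2) |
| $s=1/2$ | 1/3 (1/4) | 5/14 (5/16) | 3/8 (3/8) | 1/2 (1/2) |
| $s=1/4$ | 1/5 (1/6) | 5/22 (5/24) | 1/4 (1/4) | 1/3 (1/3) |

Table 1: Minimax exponents for $d=1$ and $p=2$ under A1), and in parentheses when the design may have gaps.

The following informal calculation explains $\kappa$. A ripple of width $w$ and height $w^t$ in the density moves the median by $w^{1+t}$. Locating the ripple takes about $w^{-1-2t}$ observations. Locating $m$ to within $w$ from the smooth part of the density takes about $w^{-2}$. Meanwhile $m$ can move by $w$ inside a cube that holds $nw^{d/s}$ observations. The sign of the ripple is hidden when this count is below both requirements, and the largest such $w$ has $w^{1+t}=n^{-\kappa}$.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

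*Proof of Theorem 1.* We prove (i) in four steps. Put
$$\eta_j=\Big(\frac{\delta_j\log n}{nh_j^d}\Big)^{1/2}.$$
Since $s\le d$, the sequence $\eta_j$ is nondecreasing. By the choice of $J$,
$$\eta_J\asymp\delta_J^{1+t}\asymp(\log n/n)^{\kappa_1}.$$

*Step 1: the true pair fits.* We have $nh_J^d\ge h_J^{-s}\log n$ and $h_J\to0$. By A1) and Chernoff's bound, with probability tending to one,
$$N_b\ge nh_l^d/(2L)\qquad\text{for all } b\in\mathcal B_l,\ l\le J.\tag{7}$$
Condition on such a design. Then $N_b\delta_J\ge12\log n$ for all these cubes.

For a cube $b$, average the conditional distribution functions of its responses, and take the quantiles of this continuous function at the multiples of $1/N_b$. Any interval $I$ can be bracketed by two intervals with such endpoints, whose expected counts differ from that of $I$ by at most 2. The expected count of $I$ is at most $LN_b|I|_*$. Over all cubes there are $O(n^3)$ bracketing intervals.

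Bernstein's probability inequality and a union bound now show that, with probability $1-O(1/n)$, the true pair satisfies (4) with $C_0/2$ in place of $C_0$. All sufficiently close members of the dense set then fit, so the selected pair $(\tilde m,\tilde F)$ fits. The remaining steps are deterministic on this event.

*Step 2: decomposition by scale.* Take an even Schwartz function $\phi$ with integral one and Fourier transform supported in $[-1,1]$. Put
$$\phi_\delta=\delta^{-1}\phi(\cdot/\delta),\qquad \chi_0=\phi_{\delta_0},\qquad \chi_j=\phi_{\delta_j}-\phi_{\delta_{j-1}}\quad(j\ge1),$$
and let $F_j=F*\chi_j$ and $\tilde F_j=\tilde F*\chi_j$. These are bounded functions with spectrum in $[-1/\delta_j,1/\delta_j]$. Condition A3) and the identities $\int y\phi(y)\,dy=\int\phi'(y)\,dy=0$ give
$$\Big\|F-\sum_{j=0}^JF_j\Big\|\le C\delta_J^{1+t},\qquad \|F_j''\|\le C\delta_j^{t-1},\tag{8}$$
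and likewise for $\tilde F$.

Fix $j\le J$. For a cube $b\in\mathcal B_l$ with $l\le J$, define
$$\Lambda_b(u)=\sum_{X_i\in b}\{F(u-m(X_i))-\tilde F(u-\tilde m(X_i))\},\qquad \Gamma_b=\Lambda_b*\chi_j.$$
Both pairs satisfy (4). Therefore
$$|\Lambda_b(u-y)-\Lambda_b(u)|\le2C_0\{N_b(|y|+\delta_j)\log n\}^{1/2},\qquad \|\Lambda_b\|\le C(N_b\log n)^{1/2}.$$
The kernel $\chi_j'$ integrates to zero, and so does $\chi_j$ for $j\ge1$. Using the first bound for these kernels and the second for $\chi_0$, and then (7), we get
$$\|\Gamma_b\|+\delta_j\|\Gamma_b'\|\le C(N_b\delta_j\log n)^{1/2}\le CN_b(\delta_j/\delta_l)^{1/2}\eta_l.\tag{9}$$

*Step 3: following the regression functions.* Let $v$ be $m$ or $\tilde m$. Let $v_l$ be the step function that takes, on each cube of $\mathcal B_l$, the value of $v$ at the center of that cube. Then $\|v_l-v_{l-1}\|\le Lh_l^s$ and $\|v_J-v\|\le Lh_J^s$. For $B\in\mathcal B_j$, $y\in\mathbb R$ and $j\le l\le J$, put
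$$S_l=\sum_{b\in\mathcal B_l,\ b\subset B}\Gamma_b(y+v_l(b)).$$
By (9), $|S_j|\le CN_B\eta_j$. Since $\Gamma_b$ is additive in $b$, the derivative bound in (9) gives
$$|S_l-S_{l-1}|\le CN_B(\delta_l/\delta_j)^{1/2}\eta_l.$$
Summing this geometric series yields
$$\big|E_B\{F_j(y+v_J-m)-\tilde F_j(y+v_J-\tilde m)\}\big|\le C\eta_J\qquad\text{for all }y,\tag{10}$$
where $E_B$ averages over the design points in $B$.

*Step 4: alignment.* Let $a$ and $\tilde a$ be the averages of $m$ and $\tilde m$ over all design points, and put
$$G=F_j(\cdot-a),\qquad \tilde G=\tilde F_j(\cdot-\tilde a),\qquad \Delta=(m-a)-(\tilde m-\tilde a).$$
The average of $\Delta$ over all design points is zero, and no cube of $\mathcal B_j$ is empty. Hence there are cubes $B,B'\in\mathcal B_j$, equal or sharing a face, with $E_B\Delta\le0\le E_{B'}\Delta$. Let $\mathbb E$ be a convex combination of $E_B$ and $E_{B'}$ with $\mathbb E\Delta=0$. Then (10) holds for $\mathbb E$, and $|\Delta|\le4Lh_j^s$ on $B\cup B'$.

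Take $v=m$ and $R=(m_J-m)-\mathbb E(m_J-m)$. After absorbing constants into $y$, (10) reads
$$\|\mathbb EG(\cdot+R)-\mathbb E\tilde G(\cdot+R+\Delta)\|\le C\eta_J.$$
Since $\mathbb ER=0$ and $|R|\le2Lh_J^s$, (8) gives
$$\|\mathbb EG(\cdot+R)-G\|\le C\delta_j^{t-1}\delta_J^2\le C\eta_J.$$
The same argument applies with the two pairs interchanged. We obtain random variables $U_1,U_2$ with mean zero and $|U_i|\le6Lh_j^s=\delta_j/4$ such that
$$\|G-E\tilde G(\cdot+U_1)\|\le C\eta_J,\qquad \|\tilde G-EG(\cdot+U_2)\|\le C\eta_J.\tag{11}$$
Take them independent and put $U=U_1+U_2$. Then (11) implies $\|EG(\cdot+U)-G\|\le C\eta_J$.

A bounded function $f$ with spectrum in $[-1/\delta,1/\delta]$ satisfies $\|f'\|\le\|f\|/\delta$ (Bernstein's inequality; Boas (1954), Chapter 11). Thus $\|G'''\|\le\|G''\|/\delta_j$. Since $|U|\le\delta_j/2$, Taylor's formula gives
$$\|EG(\cdot+U)-G\|\ge\tfrac12\|G''\|EU^2-\tfrac16\|G'''\|E|U|^3\ge\tfrac5{12}\|G''\|EU^2.$$
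As $EU_2^2\le EU^2$, it follows that
$$\|EG(\cdot+U_2)-G\|\le\tfrac12\|G''\|EU_2^2\le C\eta_J.$$
Combined with (11), this gives $\|G-\tilde G\|\le C\eta_J$.

Summing over $j\le J$ and using (8), we find $\|\hat H_1-F(\cdot-a)\|\le C\eta_J\log n$. Since $a-Em(X_1)=O_p(n^{-1/2})$ and $F$ is Lipschitz, (i) follows.

For (ii), let $h$ be the side of the cubes, and note that $|q|\le2L$ by A4). Hoeffding's inequality shows that the median of $N$ errors differs from $q$ by more than $u\le1/L$ with probability at most $2\exp(-2Nu^2/L^2)$. Because of the truncation, on a cube containing $N$ points of the first half,
$$E\{\hat m(x)-m(x)-q\}^2\le C\{h^{2s}+(N+1)^{-1}\}.$$
A cube of probability $\pi$ has $\pi E(N+1)^{-1}\le2/n$. Let $D=m(X)-\hat m(X)$ for a new design point $X$. Conditionally on the first half, we therefore have $\operatorname{Var}D=O_p(n^{-2s/(d+2s)})$.

The residuals in the second half have distribution function $EF(\cdot-D)$. By A3),
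$$\|EF(\cdot-D)-F(\cdot-ED)\|\le LE|D-ED|^{1+t}=O_p(n^{-\kappa_2}).$$
Their empirical distribution function adds an error $O_p(n^{-1/2})$. Also $\hat a+ED=Em(X_1)+O_p(n^{-1/2})$. This proves (ii).

Finally, $\theta=EY_1-H^-(1/2)$. By A4), whenever $\|\hat H-H\|<L^{-2}$,
$$|(\hat\theta-\theta)-(\hat M-EY_1)|\le L\|\hat H-H\|.$$
Moreover $\|\hat F-F\|\le\|\hat H-H\|+L|\hat M-EY_1|$. This gives (iv). It also gives (iii), because the sample mean has error $O_p(n^{-(1-1/p)})$ by the inequality of von Bahr and Esseen (1965). □

*Proof of Theorem 2.* Let $g_1$ be Student's density with $\alpha$ degrees of freedom, so that $|(\log g_1)'|\le L_1$ for some $L_1$. Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. Put $g_0=g_1*\varphi_\sigma$, where the constant $\sigma\le1$ is chosen in Step 2. With constants free of $\sigma$,
$$g_0\ge cg_1,\qquad g_0(y-u)\ge e^{-L_1|u|}g_0(y),\qquad \sup_{|u|\le1}e^{-(y-u)^2/2}\le Cg_0(y).\tag{12}$$

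*Step 1: the two hypotheses.* Let $\nu=\min(2,1+2t)$ and
$$h=\frac1{\lceil n^{1/(d+\nu s)}\rceil},\qquad w=\frac{h^s}{(\log n)^2},\qquad \lambda=\frac{(\log n)^2}{w},\qquad a=\frac{\lambda^{-t}}{\log n}.\tag{13}$$
Since $nh^d\le h^{-\nu s}$ and $a\le w^t$,
$$nh^dw^2\to0,\qquad nh^da^2w\to0.\tag{14}$$
For $V=\pm1$ define
$$g^V=g_0+Va\Psi,\qquad \Psi(y)=e^{-y^2/(2w^2)}\sin\lambda y.$$
The function $\Psi$ is odd, and $a|\Psi|\le g_0/4$ for large $n$. So $g^V$ is a density. The Hölder norm of $a\Psi$ of order $t$ is $O(a\lambda^t)=o(1)$.

Integrating by parts twice gives $\int_0^\infty\Psi=\lambda^{-1}\{1+O(1/(\lambda w))\}$. Since the densities are bounded, the medians of $g^{+1}$ and $g^{-1}$ differ by at least $ca/\lambda$. Their means are
$$\pm a\sqrt{2\pi}\,\lambda w^3e^{-\lambda^2w^2/2}=o(a/\lambda).$$
The two values of mean minus median therefore differ by at least
$$ca/\lambda\ge cn^{-\kappa}(\log n)^{-9}.\tag{15}$$

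Let $\{t_z\}$ be the multilinear tent functions on the grid of mesh $h$. They are nonnegative and sum to one, and at most $2^d$ of them are nonzero at any point. Put $m=\sum_z\xi_zt_z$, where the $\xi_z$ are independent $N(0,w^2)$ variables, conditioned on the event
$$\mathcal A=\{\max_z|\xi_z|\le w\log n\}.$$
This event has probability tending to one. On it, $\|m\|\le w\log n$, and the Hölder constant of $m$ is at most $2d/\log n$.

Let the errors have density $g^V$. Moving their mean into $m$ changes neither the data nor the difference between mean and median. After this move, A2)–A4) hold for $L\ge L_0$ and large $n$. So does (2), with $\beta=1$ and fixed constants.

By (15), it suffices to show that the two resulting laws of the sample have total variation distance tending to zero. Let $V$ be a fair random sign, independent of the $\xi_z$ and the design. By Pinsker's inequality, it is enough to show that the mutual information between $V$ and the sample tends to zero.

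*Step 2: a more informative experiment.* Given the input $(V,u)$, where $u=m(X_i)$, the response has density $g^V(\cdot-u)$. We compare it with the following record, whose parts are drawn independently given the input, apart from the stated use of $\omega$:

- a variable $Z\sim N(u,\sigma^2)$;
- a mark, which is present with probability $\rho$;
- if the mark is present, a fair sign $\omega$ and a variable $Y^*$ with density $\varphi_w(y-u)\{1+\omega V\sin\lambda(y-u)\}$.

Let $\mu$ and $\mu'$ be two laws of $(V,u)$ with $|u|\le w\log n$. Let $K_0$, $K_1$, $K_2$ and $K$ be the Kullback–Leibler divergences between the laws they induce for the response, for $Z$, for $(\omega,Y^*)$ and for the whole record, respectively. Then $K\ge\max(K_1,\rho K_2)$. We claim that $K_0\le K$ for suitable $\sigma$ and $\rho$.

Put
$$\Xi_1(y)=\int g_0(y-u)\,d(\mu-\mu'),\qquad \Xi_2(y)=\int V\Psi(y-u)\,d(\mu-\mu').$$
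For large $n$, (12) gives $g^V(\cdot-u)\ge g_0/2$. Bounding $K_0$ by the chi-square divergence, we obtain
$$K_0\le4\int\frac{\Xi_1^2}{g_0}+4a^2\int\frac{\Xi_2^2}{g_0}.\tag{16}$$
In the other direction, the divergence between any two densities $f,f'$ is at least
$$\frac12\int\frac{(f-f')^2}{\max(f,f')}.\tag{17}$$

Let $f,f'$ be the two densities of $Z$. Then
$$\Xi_1(y)=\int\{g_1(y-z)-g_1(y)\}\{f(z)-f'(z)\}\,dz.$$
By the Cauchy–Schwarz inequality and (17), once $w\log n\le\sigma$,
$$\Xi_1(y)^2\le2K_1g_1(y)^2\int(e^{L_1|z|}-1)^2\{f(z)+f'(z)\}\,dz\le C\sigma^2K_1g_1(y)^2.$$
Here $C$ is free of $\sigma$. We can therefore fix $\sigma$ so that the first term of (16) is at most $K_1/2$.

Given $\omega$, both densities of $Y^*$ are at most $Cg_0/w$, by (12). Their difference is $\Xi_3+\omega\Xi_2/(\sqrt{2\pi}\,w)$, where $\Xi_3$ does not depend on $\omega$. Averaging (17) over $\omega$ cancels the cross term, so
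$$K_2\ge cw^{-1}\int\Xi_2^2/g_0.$$
Take $\rho=Ca^2w$ with $C$ large. The second term of (16) is then at most $\rho K_2/2$, and the claim follows.

Now replace the responses by records, one at a time. Let $\mathcal R$ consist of the design and the other $n-1$ responses or records. Writing $\mathcal I$ for mutual information,
$$\mathcal I(V;\mathcal R,Y_i)=\mathcal I(V;\mathcal R)+\mathcal I(V;Y_i\mid\mathcal R).$$
The last term is an average of divergences $K_0$, in which $\mu$ and $\mu'$ are the conditional laws of the input given $(V,\mathcal R)$ and given $\mathcal R$. By the claim, the replacement cannot decrease it.

Thus the sample carries no more information about $V$ than the design and the $n$ records. The latter information is at most $\log2$ times the total variation distance between their laws under $V=1$ and $V=-1$. It remains to show that this distance tends to zero. In doing so we may drop the conditioning on $\mathcal A$, at a cost of $o(1)$.

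*Step 3: the records do not reveal $V$.* Join two marked design points if their distance is less than $2h$, and call the connected components clusters. By Cayley's formula, the expected number of trees on $k$ marked points is at most
$$\binom nk k^{k-2}\rho^k(4h)^{d(k-1)}\le ne^k\{n\rho(4h)^d\}^{k-1}.$$
Take $k=\lceil\log n\rceil$ and use (14). With probability tending to one, every cluster has at most $\log n$ points.

Since $nh^d$ grows like a power of $n$, with probability tending to one the support of each tent contains at most $2n(2h)^d$ design points. Condition on a design and marks with these two properties, and on the signs $\omega_i$.

Let $\mathbf T=(t_z(X_i))_{i,z}$. Jensen's inequality gives $\mathbf T^\top\mathbf T\preceq2n(2h)^d\,\mathrm{Id}$. Given $Z_1,\dots,Z_n$, the vector $\xi$ is normal with precision matrix
$$w^{-2}\mathrm{Id}+\sigma^{-2}\mathbf T^\top\mathbf T\preceq2w^{-2}\mathrm{Id},$$
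by (14). We may therefore write $\xi=\zeta+\xi'$, where $\xi'$ has independent $N(0,w^2/2)$ coordinates and is independent of $(\zeta,Z_1,\dots,Z_n)$. None of these variables involves $V$. Condition on $\zeta$ and the $Z_i$ as well.

For a cluster $\mathcal C$, let $\mathcal K$ be the set of tents that are nonzero at some point of $\mathcal C$. These sets are disjoint for different clusters, and $|\mathcal K|\le2^d|\mathcal C|$. Let $U$ be the average of $\xi'_z$ over $\mathcal K$. It has variance $w^2/(2|\mathcal K|)$ and is independent of the differences $\xi'_z-U$, on which we also condition.

Because the tents sum to one, $m(X_i)=b_i+U$ for $i\in\mathcal C$, where the $b_i$ are now fixed. Given $V$, the clusters are independent. Completing the square shows that $(Y_i^*)_{i\in\mathcal C}$ has density
$$f_0(y)\,E\Pi_V(U_y),\qquad \Pi_V(u)=\prod_{i\in\mathcal C}\{1+\omega_iV\sin\lambda(y_i-b_i-u)\}.$$
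Here $f_0$ is a probability density, and $U_y$ is normal with variance
$$v=\frac{w^2}{2|\mathcal K|+|\mathcal C|}\ge\frac{cw^2}{\log n}.$$
Neither $f_0$ nor the law of $U_y$ depends on $V$.

The function $\Pi_V$ is a trigonometric polynomial in $\lambda u$ whose coefficients have absolute sum at most $2^{|\mathcal C|}$. Since $\Pi_{-1}(u)=\Pi_1(u+\pi/\lambda)$, the two polynomials have the same constant term. Every other term is damped by at least the factor $e^{-\lambda^2v/2}$ on taking expectations. The total variation distance for this cluster is thus at most
$$2^{|\mathcal C|}e^{-\lambda^2v/2}\le n\exp\{-c(\log n)^3\}.$$
There are at most $n$ clusters, so the total distance tends to zero. This proves (5).

For (6), let the response be independent of $X$, with density either $g_0$ or
$$\Big(1-\frac1{2n}\Big)g_0+\frac1{2n}\,g_0(\cdot-n^{1/p}).$$
After centering, both models satisfy A2)–A4) with constant $m$. The laws of the two samples are at total variation distance at most $1/2$. The means differ by $n^{1/p-1}/2$ and the medians by $O(1/n)$, which gives (6). □

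*Proof of Theorem 3.* Put $h=1/(2\lceil n^{1/(d+2s)}\rceil)$, and define $w$, $\lambda$ and $a$ from this $h$ as in (13). Let the design be uniform on the union of the cubes $Q_z=2hz+[0,h]^d$, $z\in\mathbb Z^d$, that lie in $[0,1]^d$. Its density there is $2^d$.

Let the $\xi_z$ be independent $N(0,w^2)$ variables. Let $m$ be the multilinear interpolant on the grid of mesh $h$ that equals $\xi_z$ at the vertices of $Q_z$ and zero at the remaining nodes. Then $m=\xi_z$ on $Q_z$. Take the error densities
$$g^V(y)=\varphi_1(y)(1+Va\sin\lambda y),\qquad V=\pm1.$$
As in Step 1 of the preceding proof, A2)–A4) hold after centering, outside an event of vanishing prior probability. The two values of $\theta$ differ by at least $ca/\lambda\ge cn^{-\kappa_2}(\log n)^{-9}$.

With probability tending to one, every cube contains $N\le w^{-2}$ design points. Given the design and $V$, the cubes are independent. The responses in one cube have density
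$$f_0(y)\,E\Pi_V(U_y),\qquad \Pi_V(u)=\prod_{i=1}^N\{1+Va\sin\lambda(y_i-u)\},$$
where $U_y$ is normal with variance $(w^{-2}+N)^{-1}\ge w^2/2$. Again $f_0$ and the law of $U_y$ are free of $V$, and the two polynomials have the same constant term $A(y)$.

Since $\Pi_V\ge0$, each of its Fourier coefficients has modulus at most $A(y)$. Hence, for both signs and uniformly in $y$,
$$E\Pi_V(U_y)=A(y)\{1+O(e^{-\lambda^2w^2/4})\}.$$
The total variation distance between the two laws of the sample is therefore at most $Cn\exp\{-(\log n)^4/4\}+o(1)$, which tends to zero. □
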